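# A One-Step Bezout Estimate for Orders of Magnitude in Sparse Systems and Pfaffian Networks

Claude

*Autonomous unpublished manuscript*

We prove that the nondegenerate real solutions of a square system of exponential sums with $q$ terms lie in $q^{O(q)}$ balls whose radius depends only on the exponents. Thus, up to bounded distance, Khovanskii's factor $2^{q(q-1)/2}$ can be lowered to the order conjectured by Karpinski and Macintyre. The proof eliminates all transcendental functions at once. It also shows that a network of $N$ Pfaffian and power nodes has only $N^{O(N)}$ possible leading terms, however much cancellation occurs. We deduce a bound $O(lm\log(lm))$, optimal up to the logarithm, for the VC dimension of sigmoidal networks with $l$ parameters and $m$ nodes whose weights run along monomial arcs. Further applications concern additive complexity.

## INTRODUCTION

Karpinski and Macintyre [KM97] proved that a sigmoidal network with $l$ parameters and $m$ nodes has VC dimension $O((lm)^2)$. The square comes from Khovanskii's bound [K91] on the number of solutions of a system involving $q$ exponentials. That bound contains the factor $2^{q(q-1)/2}$, because its proof removes the exponentials one by one and doubles a degree each time. Section 5 of [KM97] raises the following question.

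> Can this factor be lowered to the order $q^q$, by a Bezout estimate that performs the whole elimination in a single step?

The quadratic exponent survives in [BS07], and the recent refinement [P26] still removes one equation at a time. See [BHH26] for the status of the problem.

We give an affirmative answer for solutions counted *up to order of magnitude* (Theorems 5 and 6), and for leading terms of Pfaffian functions (Theorem 7). This falls short of the full conjecture. We do not bound the number of solutions having the same order of magnitude, and we do not improve the VC bound for unrestricted weights.

Without cancellation, orders of magnitude are easy to count, since a sum of two terms has the order of one of them. The difficulty lies in expressions such as $(1+x)^K-1-Kx$, where $K$ is unbounded and the surviving term is not visible in the description. Newton polygons of short expressions can be unexpectedly rich, as the disproof of the $\tau$-conjecture for Newton polygons shows [D26].

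The closest earlier results are the following.

- Gabrielov's multiplicity bound for Pfaffian intersections [G95] carries Khovanskii's factor. His bound along a trajectory of a vector field [G99] (see also [B16]) is singly exponential. It concerns the size of one order at a nonsingular point, whereas our orders are vectors and may be arbitrarily large.
- For a univariate polynomial computed with $q$ additions, Risler [R85] bounds the number of real roots by $2^{O(q^2)}$. Rojas [R02] gives $2^{O(q\log q)}$ for the roots in a fixed $p$-adic field.

Our method exhibits each order of magnitude as a critical value "at infinity" of a single rational function of small degree. That such values are few is an idea from the theory of asymptotic critical values [KOS00, JK03], and ultimately from Whitney's condition (a). The new point is Lemma 2, which derives criticality from the absence of logarithms in a variational equation.

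Section 1 fixes the notation and recalls two algebraic facts. Section 2 proves the main estimate. Section 3 applies it to sparse systems and circuits, and Section 4 to neural networks. Logarithms in bounds are to base 2.

## 1. THE SETTING

1.1. Let $H$ be the field of Hahn series $\sum a_\gamma t^\gamma$ with complex coefficients and well-ordered support in $\mathbb R$. It is algebraically closed and contains the Puiseux series. Write $\operatorname{ord} g$ for the least $\gamma$ in the support of $g$, with $\operatorname{ord}0=\infty$. Call $g$ *bounded* if $\operatorname{ord} g\ge0$, and *small* if $\operatorname{ord} g>0$. The *residue* of a bounded series is its coefficient of $t^0$.

An injective additive map $\lambda:\mathbb R\to\mathbb C$ defines a derivation

$$D\Big(\sum a_\gamma t^\gamma\Big)=\sum\lambda(\gamma)a_\gamma t^\gamma .$$

The basic case is $\lambda(\gamma)=\gamma$, where $D=t\,d/dt$. The *exponent* of $g\neq0$ is $\lambda(\operatorname{ord} g)$. Two properties are immediate.

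(a) $Dg$ has no term $t^0$. In particular, $D$ maps bounded series to small ones.

(b) If $g$ has exponent $\mu$ and $i\ge1$, then $D^ig/g$ is bounded, with residue $\mu^i$.

1.2. A *system of dimension $N$ and degree $d$* is an equation

$$Dz=V(z),\qquad V=(P_1/Q,\dots,P_N/Q),\tag{1}$$

where $P_j,Q\in H[Z_1,\dots,Z_N]$ have degree at most $d$. A *solution* is a point $z\in H^N$ with $Q(z)\ne0$ that satisfies (1). It is *regular* if the solutions $u\in H^N$ of the variational equation

$$Du=V'(z)\,u\tag{2}$$

span $H^N$ over $H$. Here $V'$ is the Jacobian matrix.

For example, with $D=t\,d/dt$, the system $Dz_1=z_1z_2$, $Dz_2=0$ has the solution $(t^c,c)$ for every real $c$. None of these is regular, because varying $c$ introduces $\log t$.

1.3. *Two standard facts.* The *degree* of a constructible set is the sum of the degrees of the irreducible components of its Zariski closure.

(A) *Bezout's inequality* [H83]. The common zeros of $r$ polynomials of degree at most $\Delta$ form a set of degree at most $\Delta^r$. The degree does not increase on passing to a relatively open subset or to the image under a linear projection. The degree of a closed set does not increase on intersecting with a linear subspace.

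(B) *Reduction.* For an algebraically closed field $F\supseteq\mathbb C$, let $H_F$ be the field of Hahn series with coefficients in $F$. Let $W$ be a constructible set defined over $H$. There is an algebraic set $\overline W$ defined over $\mathbb C$, with $\deg\overline W\le\deg W$, such that for every $F$ the residues of the bounded points of $W(H_F)$ are exactly the points of $\overline W(F)$.

In (B), $\overline W$ is the special fibre of the closure of $W$ over the valuation ring. This flat degeneration conserves projective degree and commutes with field extension, and its points lift (see [MS15, §§2.4, 3.2]). The lift can be taken in $W$ itself, since a constructible set is dense in its Zariski closure for the valuation topology.

## 2. THE MAIN RESULT

2.1. Fix $J\subseteq\{1,\dots,N\}$. If $z_j\ne0$ for all $j\in J$, call $(\lambda(\operatorname{ord} z_j))_{j\in J}$ the *exponent vector* of $z$.

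**Theorem 1.** *The regular solutions of a system of dimension $N$ and degree $d$ have at most*

$$\big(5N(N+d)\big)^{2N+1}$$

*different exponent vectors. If the coefficients of the system lie in $\mathbb C$, this holds even when $\lambda$ varies with the solution.*

2.2. Take any finite set of exponent vectors of regular solutions. Choose $\kappa\in\mathbb C^J$ so that their scalar products with $\kappa$ are distinct.

Let $\xi$ be the derivation of $H(Z)$ that extends $D$ and sends $Z_j$ to $V_j$. Put

$$L_0=\sum_{j\in J}\kappa_j\frac{V_j}{Z_j},\qquad L_i=\xi^iL_0\quad(1\le i\le N).$$

If the system has coefficients in $\mathbb C$, these rational functions do not depend on $\lambda$. Below, $dG$ denotes the row of partial derivatives $\partial G/\partial Z_j$.

**Lemma 2.** *Let $z$ be a regular solution with exponent vector $e$. Then $L_0(z)$ is bounded with residue $\kappa\cdot e$, and $L_1(z),\dots,L_N(z)$ are small. Moreover, there are bounded $c_1,\dots,c_N\in H$ with*

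$$dL_0(z)+\sum_{i=1}^Nc_i\,dL_i(z)=0.\tag{3}$$

*Proof.* For $G\in H(Z)$ defined at $z$, and any solution $u$ of (2), the chain rule gives

$$(\xi G)(z)=D\big(G(z)\big),\qquad d(\xi G)(z)\,u=D\big(dG(z)\,u\big).\tag{4}$$

Since $L_0(z)=\sum\kappa_jDz_j/z_j$, the first assertion follows from 1.1 and (4).

Choose solutions $u^{(1)},\dots,u^{(N)}$ of (2) that form a basis of $H^N$. Every solution $u$ of (2) satisfies

$$dL_0(z)\,u=\sum_{j\in J}\kappa_j\Big(\frac{Du_j}{z_j}-\frac{u_jDz_j}{z_j^2}\Big)=D\Big(\sum_{j\in J}\kappa_j\frac{u_j}{z_j}\Big).$$

Hence no element of the $\mathbb C$-span of the series $dL_0(z)u^{(k)}$ has a term $t^0$. By Gaussian elimination, this span has a basis $g_1,\dots,g_h$ with distinct orders, where $h\le N$. The exponents $\mu_1,\dots,\mu_h$ of these series are therefore distinct and nonzero.

The matrix $(D^ig_k/g_k)_{1\le k,i\le h}$ is bounded, and its residue $(\mu_k^i)$ is invertible by Vandermonde's formula. So the equations

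$$g_k+\sum_{i=1}^hc_iD^ig_k=0\qquad(1\le k\le h)$$

have a bounded solution. Put $c_i=0$ for $i>h$. By (4), the left side of (3) annihilates every $u^{(k)}$, and so it vanishes. ∎

2.3. Put $T=Q\prod_{j\in J}Z_j$. Let $\mathcal C$ be the set of points $(Z,w_0,\dots,w_N,c_1,\dots,c_N)$ with $T(Z)\ne0$ and

$$w_i=L_i(Z)\quad(0\le i\le N),\qquad dL_0(Z)+\sum_{i=1}^Nc_i\,dL_i(Z)=0.\tag{5}$$

Let $W$ be its projection to the coordinates $(w,c)$.

**Lemma 3.** $\deg W\le(5N(N+d))^{2N+1}$.

*Proof.* Put $r=N+d$. Both $T$ and $TL_0$ are polynomials of degree at most $r$. The derivation $\xi'=T\xi$ preserves $H[Z]$ and raises degrees by at most $r$. We have $L_i=A_i/T^{2i+1}$, where

$$A_0=TL_0,\qquad A_{i+1}=T\,\xi'A_i-(2i+1)A_i\,\xi'T.$$

Thus $\deg A_i\le(2i+1)r$. After multiplication by $T^{2N+2}$, the conditions (5) become $2N+1$ polynomial equations of degree at most $(2N+2)r+1\le5Nr$. Apply (A). ∎

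2.4. Let $Y=\overline W\cap\{w_1=\dots=w_N=0\}$.

**Lemma 4.** *The coordinate $w_0$ is constant on each irreducible component of $Y$.*

*Proof.* Suppose not, and let $F$ be the algebraic closure of $\mathbb C(s)$. Then $Y(F)$ has a point with $w_0=s$. By (B), it comes from a point $(Z,w,c)\in\mathcal C(H_F)$ in which $w_0$ is bounded with residue $s$, the other $w_i$ are small, and all $c_i$ are bounded.

Extend $d/ds$ to $F$, and let it act on $H_F$ coefficientwise. This gives a derivation $\delta$ that vanishes on $H$. By the chain rule and (5),

$$\delta w_0+\sum_{i=1}^Nc_i\,\delta w_i=\Big(dL_0(Z)+\sum_{i=1}^Nc_i\,dL_i(Z)\Big)\delta Z=0 .$$

But $\delta w_0$ has residue $1$, while every $c_i\,\delta w_i$ is small. This is a contradiction. ∎

*Conclusion of the proof of Theorem 1.* By Lemma 2, each regular solution with exponent vector $e$ gives a bounded point of $W$. Its residue lies in $Y$ and has $w_0=\kappa\cdot e$. By Lemma 4, the chosen exponent vectors thus give different components of $Y$. By (A) and (B), the number of components is at most $\deg W$, and Lemma 3 finishes the proof. For constant coefficients, $W$ does not depend on $\lambda$, which gives the last assertion. ∎

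## 3. APPLICATIONS

3.1. *Sparse systems.* Fix $\alpha_1,\dots,\alpha_q\in\mathbb R^n$, and consider

$$\sum_{j=1}^qc_{ij}\,x^{\alpha_j}=0\qquad(1\le i\le n),\tag{6}$$

with $c_{ij}\in H$. If the $\alpha_j$ are integral, we allow all $x\in(H^*)^n$. Otherwise we require the $x_k$ to have positive leading coefficients, so that their real powers are defined. A solution is *nondegenerate* if its Jacobian determinant is nonzero.

**Theorem 5.** *For arbitrary coefficients in $H$, the nondegenerate solutions of* (6) *have at most $(15q^2)^{2q+1}$ different order vectors $(\operatorname{ord} x_1,\dots,\operatorname{ord} x_n)$.*

*Proof.* We may assume that a nondegenerate solution exists. Then the $\alpha_j$ span $\mathbb R^n$, and so $n\le q$. Take $D=t\,d/dt$, and define a matrix and a vector by

$$M(Z)_{ik}=\sum_jc_{ij}\alpha_{jk}Z_j,\qquad b(Z)_i=\sum_j(Dc_{ij})Z_j .$$

Let $x$ be a nondegenerate solution. Put $z_j=x^{\alpha_j}$ and $\omega=(Dx_k/x_k)_k$. Then $\det M(z)\neq0$, and

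$$Dz_j=(\alpha_j\cdot\omega)z_j,\qquad D\Big(\sum_jc_{ij}z_j\Big)=0.\tag{7}$$

These relations give $M(z)\omega=-b(z)$. Hence $z$ solves

$$Dz_j=-z_j\,\alpha_j\cdot M(z)^{-1}b(z),\tag{8}$$

a system of dimension $q$ and degree $n+1$.

We check that $z$ is regular. For $\varepsilon\in\mathbb C^q$ and $\varepsilon'\in\mathbb C^n$, define $\nu\in H^n$ and $u\in H^q$ by

$$\big(M(z)\nu\big)_i=\varepsilon'_i-\sum_jc_{ij}z_j\varepsilon_j,\qquad u_j=z_j(\varepsilon_j+\alpha_j\cdot\nu).$$

Work over $H[s]/(s^2)$, with $Ds=0$. We have $\sum_jc_{ij}(z_j+su_j)=s\varepsilon_i'$, and so $z+su$ satisfies (7) with $\omega+sD\nu$ in place of $\omega$. It therefore satisfies (8), which says that $u$ solves the variational equation.

The $H$-linear extension of the map $(\varepsilon,\varepsilon')\mapsto u$ is onto $H^q$: given $u$, take $\varepsilon_j=u_j/z_j$ and choose $\varepsilon'$ to make $\nu=0$. So these variations span $H^q$.

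Theorem 1 now bounds the number of order vectors of $z$ by $(5q(q+n+1))^{2q+1}\le(15q^2)^{2q+1}$. They determine the order vectors of $x$. ∎

This yields a statement about real systems that is uniform in the coefficients.

**Theorem 6.** *For any $\alpha_1,\dots,\alpha_q\in\mathbb R^n$ there is a radius $R$ with the following property. For all real $c_{ij}$, the nondegenerate solutions $y\in\mathbb R^n$ of*

$$\sum_{j=1}^qc_{ij}\,e^{\alpha_j\cdot y}=0\qquad(1\le i\le n)$$

*can be covered by $(15q^2)^{2q+1}$ balls of radius $R$. If the $\alpha_j$ are integral, the same holds for complex $c_{ij}$ and the real parts of the nondegenerate complex solutions.*

*Proof.* Put $B=(15q^2)^{2q+1}$ and $x_k=e^{y_k}$, and suppose that no $R$ works. Then for each $t\in(0,1)$, some system (6) with real coefficients has $B+1$ nondegenerate positive solutions, any two of which differ in some coordinate by a factor greater than $1/t$.

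This condition is definable in the real field with power functions. By Miller's theorem [M94], that structure is o-minimal, and every nonzero definable function has near $0^+$ the form $t^{r_0}G(t^{r_1},\dots,t^{r_k})$. Here $r_1,\dots,r_k>0$, and $G$ is a convergent power series with $G(0)\ne0$.

Choose the coefficients and the solutions definably in $t$, and expand them. We obtain a system over $H$ with $B+1$ nondegenerate solutions of distinct order vectors, contrary to Theorem 5.

In the complex case, argue in the same way with the moduli $|x_k|$, expanding real and imaginary parts separately. ∎

The equations $(x_i-1)(x_i-t)=0$ have $q=2n+1$ terms and $2^n$ order vectors. So the exponent $O(q\log q)$ is optimal up to the logarithm.

3.2. *Pfaffian chains with powers.* A *weight* is a vector $a\in\mathbb R^n$ whose coordinates are linearly independent over $\mathbb Q$. For a positive weight and a nonzero $f\in\mathbb C[[x_1,\dots,x_n]]$, let $\operatorname{lead}_af$ be the multi-index $e$ in the support of $f$ that minimizes $a\cdot e$. For polynomials we allow weights of any signs. The possible values of $\operatorname{lead}_af$ are then the vertices of the Newton polytope.

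A *scheme* of length $N$ and degree $d\ge1$ prescribes $z_i=x_i$ for $i\le n$. For each $j$ with $n<j\le N$ it prescribes one of two steps.

(P) $dz_j=\sum_{i<j}P_{ij}(z_1,\dots,z_j)\,dz_i$, an equation between differentials, with given complex polynomials $P_{ij}$ of degree at most $d$.

(M) $z_j=c_j\prod_{i<j}z_i^{k_{ij}}$, with given integers $k_{ij}\ge0$ of any size and an unspecified constant $c_j$.

A *realization* is a tuple of power series satisfying these conditions, in which the results of the (M) steps are nonzero. An (M) step with result zero can always be replaced by the (P) step $dz_j=0$. Translations, polynomials of degree at most $d+1$, and members of a Pfaffian chain of degree at most $d$ are all given by (P) steps.

**Theorem 7.** *Fix a scheme and a set $J$ of indices. Let $a$ range over the positive weights, and $z$ over the realizations with $z_j\ne0$ for $j\in J$. Then $(\operatorname{lead}_az_j)_{j\in J}$ takes at most $(20dN^2)^{2N+1}$ values.*

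*Proof.* Fix $\lambda_1,\dots,\lambda_n\in\mathbb C$ linearly independent over $\mathbb Q$. Given $a$, embed $\mathbb C[[x]]$ in $H$ by $x_i=t^{a_i}$. Using a basis of $\mathbb R$ over $\mathbb Q$, choose an injective additive $\lambda$ with $\lambda(a_i)=\lambda_i$. Then $D$ restricts to $\sum\lambda_ix_i\,\partial/\partial x_i$. If $\operatorname{lead}_af=e$, the exponent of $f$ is $\sum\lambda_ie_i$, and this number determines $e$.

Every realization solves $Dz=V(z)$, where $V_i=\lambda_iZ_i$ for $i\le n$, and

$$V_j=\sum_{i<j}P_{ij}V_i\qquad\text{or}\qquad V_j=Z_j\sum_{i<j}k_{ij}V_i/Z_i,$$

according to the type of the step. Let $S$ be the set of indices $i$ with some $k_{ij}>0$. By induction, $V_j$ is a Laurent polynomial of degree at most $1+jd$ whose denominator divides $\prod_{i\in S,\,i<j}Z_i$. With $Q=\prod_{i\in S}Z_i$ we get a system of degree at most $3Nd$. It has constant coefficients and is independent of $a$, and $Q(z)\neq0$ for every realization.

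To check regularity, introduce constants $c_1,\dots,c_N$. Put $z_i=c_ix_i$ for $i\le n$, and use $c_j$ as the factor in an (M) step. In a (P) step, solve

$$Dz_j=\sum_{i<j}P_{ij}(z)\,Dz_i,\qquad z_j(0)=c_j.$$

The series $Dz_i$ have no constant term, and $\sum\lambda_ie_i\ne0$ for $e\neq0$. So this equation determines the coefficients of $z_j$ recursively, as polynomials in $c_1,\dots,c_j$.

The resulting family contains every realization, and it satisfies $Q(z)Dz=(QV)(z)$ identically in $c$. Hence, at a realization, the vectors $\partial z/\partial c_k$ solve (2). Their matrix is triangular. Each diagonal entry is a variable $x_i$, a series with constant term $1$, or the nonzero product in an (M) step. So the realization is regular, and the last assertion of Theorem 1 applies. ∎

3.3. *Additive complexity.* Consider a computation from $x_1,\dots,x_n$ and complex constants that uses $q$ additions or subtractions and any number of multiplications and divisions. We may assume that no constant or intermediate result is zero. Clearing denominators at each addition gives nonzero polynomials

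$$p_j=\beta_jm_j+\beta'_jm'_j\qquad(1\le j\le q),\tag{9}$$

where $\beta_j,\beta_j'\in\mathbb C^*$ and $m_j,m_j'$ are monomials in $x,p_1,\dots,p_{j-1}$. Every intermediate result is a constant times a Laurent monomial in $x,p_1,\dots,p_q$. All the exponents depend only on the shape of the computation, and not on its constants.

**Theorem 8.** *Fix the exponents in* (9). *As the constants and the weight $a$ vary, $(\operatorname{lead}_ap_1,\dots,\operatorname{lead}_ap_q)$ takes at most $(20N^2)^{2N+1}$ values, where $N=n+1+3q$. In particular, the Newton polytope of a polynomial computed with $q$ additions has $(n+q)^{O(n+q)}$ vertices.*

*Proof.* Make the $p_j$ homogeneous by inserting powers of a new variable $x_0$. Replace $a$ by the positive weight $(a_0,a_0+a_1,\dots,a_0+a_n)$, with $a_0$ large and outside the rational span of the $a_i$. This selects the same leading terms. Each line of (9) takes two (M) steps and one (P) step, so Theorem 7 applies with $d=1$. ∎

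For example, the polynomial

$$\prod_{i=1}^n\ \prod_{j=1}^{K-1}(x_i-y^j)$$

has at least $K^n$ leading terms. To see this, give $y$ the weight $1$ and place each $a_i$ in one of the intervals $(0,1),\dots,(K-1,K)$. For $K=2^n$, the polynomial therefore needs $\Omega(n^2/\log n)$ additions. A bound with quadratic exponent would give only $\Omega(n)$.

3.4. *Monomials.* Pippenger [P80] computes any monomial in $n$ variables, with exponents below $2^n$, using $O(n^2/\log n)$ multiplications. For almost all such monomials this remains optimal up to a constant factor, even if additions, divisions and arbitrary complex constants are allowed.

Indeed, for $s\ge n$ there are $s^{O(s)}$ shapes of circuits with at most $s$ gates. If a circuit computes $x^e$, then $e$ is determined by its shape and by the tuple in Theorem 8. So these circuits compute only $s^{O(s)}$ monomials, out of $2^{n^2}$.

## 4. APPLICATION TO SIGMOIDAL NEURAL NETWORKS

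4.1. As in [KM97], let $\Phi(v,y)$ be a Boolean combination of sign conditions on $s$ real functions $\tau_i(v,y)$. Here $v$ is the input and $y\in\mathbb R^l$ is the parameter. Fix any $b\in\mathbb R^l$. A *monomial arc* at $b$ is a curve

$$y(t)=b+(\beta_1t^{a_1},\dots,\beta_lt^{a_l}),$$

where the $\beta_i$ are nonzero reals and $a$ is a positive weight in the sense of 3.2. It defines the concept

$$\{v:\ \Phi(v,y(t))\text{ holds for all sufficiently small }t>0\}.$$

Let $\mathscr C_{\Phi,b}$ be the class of these concepts. It describes what can be computed by moving the parameters away from $b$ at independently chosen rates. On a finite sample, each of its concepts is realized by an actual parameter vector.

*Assumption.* For every $v$ and $i$, the function $\tau_i(v,\cdot)$ is obtained from $y_1,\dots,y_l$ by at most $q$ steps (P) and (M) of degree at most $d$. All functions involved are analytic near $b$.

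**Theorem 9.** *Put $N=l(q+2)$ and $B=(20dN^2)^{2N+1}$. Then*

$$\operatorname{VCdim}\mathscr C_{\Phi,b}\le2\log B+(6+2\log s)\,l .$$

*Proof.* Suppose that $V\ge l$ inputs are shattered. Let $f_1,\dots,f_r$, with $r\le sV$, be the nonzero series among the $\tau_i(v,b+x)$ for these inputs. Their signs along an arc are determined by the signs of the $\beta_i$ and by the tuple $(e_j)=(\operatorname{lead}_af_j)$.

Any $l$ of the $f_j$ belong to a realization of a common scheme of length at most $N$. By Theorem 7, they give at most $B$ subtuples.

For a full tuple $(e_j)$, define closed convex sets

$$C_j=\{a\in[1,\infty)^l:\ a\cdot(e-e_j)\ge1\text{ for all }e\ne e_j\text{ in the support of }f_j\}.$$

They all contain a large multiple of any weight that realizes the tuple. Let $a^*$ be the point of least Euclidean norm in their intersection. Apply Helly's theorem to the $C_j$ and the open ball of radius $|a^*|$ about the origin. It shows that $a^*$ is already the point of least norm in the intersection of at most $l$ of the $C_j$.

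Now $a^*$ determines every $e_j$, as the unique minimizer of $a^*\cdot e$ on the support of $f_j$. So each tuple is determined by a set of at most $l$ indices and its subtuple on that set. Therefore

$$2^V\le2^lB\sum_{i\le l}\binom{sV}{i}\le B\Big(\frac{2\mathrm esV}{l}\Big)^l .$$

Since $\log(2\mathrm ew)\le w/2+3$ for $w>0$, we get $V\le\log B+l\log s+V/2+3l$. ∎

4.2. We use the network model of [KM97]. There are $m$ computation nodes. The value $f$ of a node is a polynomial in the inputs, the parameters, and the numbers $\sigma(g)$ for the values $g$ of its predecessors. Here $\sigma(x)=1/(1+e^{-x})$. The formula $\Phi$ says that the value of the output node is positive.

**Theorem 10.** *Let $b$ be arbitrary. If the node polynomials have degree at most $d$, then*

$$\operatorname{VCdim}\mathscr C_{\Phi,b}=O\big(lm\log(2lmd)\big).$$

*If they have at most $\Delta$ terms each, of any degrees, then*

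$$\operatorname{VCdim}\mathscr C_{\Phi,b}=O\big(lm\Delta\log(2lm\Delta)\big).$$

*Proof.* The function $z=\sigma(f)$ satisfies $dz=z(1-z)\,df$. In the first case each node therefore costs one (P) step, of degree at most $d+1$. In the second case it costs at most $\Delta$ steps (M) and one (P) step of degree at most 2. Apply Theorem 9. ∎

The same argument covers any fixed Pfaffian activation, in one or several variables. The bounds that [KM97] supplies for these classes have dominant terms of order $(lm)^2$ and $(lm\Delta)^2$.

4.3. *A matching lower bound.* We adapt the usual bit extraction [BMM98], in its tent map form [T16]. Take parameters $y_0,\dots,y_{l-1}$, the base point $b=0$, and inputs $u\in\mathbb R^{l-1}$, $v\in\mathbb R^r$. Write $[f]=4\sigma(f)-2$, so that $[f]=f+O(f^3)$. The nodes are

$$A_1=y_0\sum_{i=1}^{l-1}u_iy_i,\qquad B_1=y_0,$$

$$A_{j+1}=[A_j]^4+y_0^2[B_j]^4,\qquad B_{j+1}=[A_j]^2[B_j]^2\qquad(j<r),$$

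and the output is $\sum_jv_j([A_j]^2-y_0[B_j]^2)$. Thus $m=2r+1$ and $d=6$.

Use the arc $y_0=t$, $y_i=t^{a_i}$ with $0<a_i<1$, and let $u$ be the $i$th unit vector. The numbers $\theta_j=\operatorname{ord} A_j-\operatorname{ord} B_j$ satisfy

$$\theta_1=a_i,\qquad\theta_{j+1}=\min(2\theta_j,\,2-2\theta_j).$$

If $v$ is the $j$th unit vector, the output is eventually positive exactly when $\theta_j<1/2$. Each of the $2^r$ outcomes of these $r$ tests occurs on an open interval of values of $a_i$. The intervals for different $i$ can be chosen independently. Hence

$$\operatorname{VCdim}\mathscr C_{\Phi,0}\ge(l-1)(m-1)/2,$$

and the first bound of Theorem 10 is optimal up to its logarithm.

## 5. FROM ORDERS OF MAGNITUDE TO SOLUTIONS?

For exponential sums, Theorem 6 reduces the conjecture of [KM97] to counting real solutions in a single ball, whose radius we have not estimated. That count must use the order of $\mathbb R$. Our argument is valid over $\mathbb C$, where $x^K=1$ has $K$ solutions of the same modulus.

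The obstacle can also be seen in the regularity hypothesis. Adjoining an equation $x_0=t^{\ell(y)}$, with $\ell$ a generic linear form, gives every real solution $y$ an exponent of its own. But it also puts $\log t$ into the variational equation.

Finally, we do not know whether $N^{O(N)}$ can be replaced by $2^{O(N)}$ in Theorem 8. The Vandermonde determinant has $n!$ leading terms, so such a bound would show that it needs $\Omega(n\log n)$ additions.
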